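# Private Personalization without a Curator: Metalearning and Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Jointly differentially private multitask learning can need far fewer participants than private metalearning. The algorithms that achieve this use a trusted curator who gives each person a separate output. We ask what it takes to keep this advantage when the participants must compute the outputs themselves. We show that it takes exactly oblivious transfer. If oblivious transfer does not exist, then every efficient jointly private protocol, for any prediction problem with a convex Lipschitz loss, yields a computationally private metalearner for infinitely many security parameters. The metalearner has the same privacy parameters, an arbitrarily small constant increase in error, and only a constant factor more participants. If oblivious transfer exists, the gap can be superpolynomial. For indexed mean estimation, we also show that oblivious transfer becomes necessary as soon as half of the participants may collude, and we find the cost of statistical privacy, up to a logarithmic factor, for every coalition size from half upward.

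## 1 Introduction

Suppose that many people each hold too little data to train a useful model, and that their tasks have something in common. One way for them to help each other is to publish a differentially private (DP) summary, which anyone can then adapt to their own task. This is the form of *billboard* algorithms and of private *metalearning*. Another way is to prepare a separate model for each person, and to require only that everyone else's models reveal little about that person. This is multitask learning with *joint differential privacy* (JDP).

Aliakbarpour, Bairaktari, Smith, Swanberg and Ullman [ABSSU24] showed that the second way can be much more powerful. In their indexed mean estimation problem, each person wants one coordinate of a shared $d$-dimensional mean. A billboard needs about $\sqrt d$ people, while under JDP the number of people does not depend on $d$.

Their JDP algorithm relies on a curator who sees which coordinate each person wants. They note that secure computation can typically replace the curator. But JDP protects a person against *all* the others, and general secure computation at that level of collusion requires oblivious transfer (OT). Differential privacy tolerates substantial leakage, so one could hope to use much less. We ask:

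> *Without a curator, what is needed to learn more from separate outputs than from a published summary?*

**Relating the frameworks.** Our main result answers this question for all prediction problems with convex Lipschitz losses:

$$
\boxed{\text{some JDP protocol beats DP metalearning}}\iff\boxed{\text{oblivious transfer exists}}
$$

Here "beats" means that the metalearner cannot approach the protocol's error with any constant factor more people. Our results have three implications.

1. The advantage of JDP is cryptographic. No choice of problem, number of rounds, or way of adding noise avoids OT.
2. Indexed mean estimation is complete for this advantage. If any problem has a superconstant gap, then indexed mean estimation has a superpolynomial one.
3. For indexed mean estimation, the need for cryptography begins exactly when half of the people may collude.

### 1.1 Problem Formulation and Results

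**Learning Objectives.** We compare algorithms that use different numbers of people, so we take tasks to be independent given a shared hidden parameter.

**Definition 1.1 (Prediction problem).** A *prediction problem* $\mathcal Q$ is given by two efficient samplers. The first draws a parameter $\theta$. The second, given $\theta$, draws a task and returns a training set $S$ and a test example $(x,y)$ for it. Different people use independent runs of the second sampler.

A *model* $g$ maps $x$ into a convex subset $K$ of the Euclidean unit ball of $\mathbb R^m$, and projection onto $K$ is efficient. The model suffers loss $\ell(g(x),y)$, where $\ell$ is convex and $1$-Lipschitz in its first argument.

The definition covers bounded regression and personalized convex optimization. It also covers classification with 0–1 loss and polynomially many labels: let $K$ be the simplex of randomized predictions and let $\ell(v,y)=1-v_y$. The models $g$ themselves are arbitrary circuits.

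In a *multitask protocol*, $t\ge2$ people with training sets $S_1,\dots,S_t$ communicate over secure channels, and person $i$ outputs a model $g_i$. The error is the expected loss averaged over the people.

A *metalearner* is a pair $(\mathcal M_{\rm meta},\mathcal M_{\rm pers})$. The first algorithm turns $T$ training sets into a public representation. The second combines that representation with a new person's training set to produce a model. The error is the new person's expected loss.

**Privacy Requirements.** A protocol is *private against $k$ people* if the combined view of any $k$ people is DP with respect to each remaining person's dataset. The cases $k=1$ and $k=t-1$ are the protocol versions of 1-out-of-$t$ DP and JDP. For a metalearner, the representation must be DP. We allow the metalearner a trusted curator.

**Technical Contributions.**

***JDP protocols imply metalearning or oblivious transfer.*** Suppose an efficient, computationally JDP protocol has error $\alpha$ with $t$ people. Theorem 3.1 shows that, unless OT exists, there is a private metalearner with error $\alpha+\gamma$ and $O(e^{2\varepsilon}\gamma^{-7}t)$ people. The overhead does not depend on the dimension, the size of the datasets, or the complexity of the protocol.

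The statistical analogue is easy. Every message is seen by someone other than person $i$, so the entire transcript is DP and can serve as a billboard. Each person then resamples coins consistent with the transcript and their own data. This argument fails for computational privacy, because the resampling may be infeasible.

Our metalearner instead runs the protocol several times with a *dummy* in one seat and publishes what the dummy saw. The dummy never had the new person's data. Nevertheless, we show that the new person can recover from the dummy's view the average prediction they would have obtained by taking part. The reason is that a participant can hide a few real runs among many dummy runs, and the others can barely tell whether it did so. If the real runs taught it something that dummy runs do not, it could secretly choose whether to learn a bit. That is a form of OT.

***Separations are equivalent to oblivious transfer.*** Conversely, OT lets the people emulate the curator, and the lower bound for metalearning survives computational privacy. This gives the equivalence in Theorem 5.1.

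***A threshold at one half.*** For indexed mean estimation, fewer than $t/2$ colluders can be tolerated without cryptography. At $t/2$ colluders, the cost of statistical privacy jumps to that of a billboard (Theorem 4.3). In high enough dimension, any constant improvement over learning alone then implies OT (Theorem 4.4).

| Coalition size | Cost of statistical privacy | Is OT needed to beat learning alone when $d$ is large? |
|---|---|---|
| $k<t/2$ | $O(k/\varepsilon^2t^2)$ | No |
| $k=\lceil t/2\rceil$ | $\Theta(d/\varepsilon^2t^2)$ | Yes |
| $t/2\le k\le t-1$ | $\Theta(d/\varepsilon^2t(t-k))$ | Yes |
| $k=t-1$ | $\Theta(d/\varepsilon^2t)$ | Yes, once $d\ge C\varepsilon^2t^2$ |

*Table 1: Squared error for indexed mean estimation without a curator. We omit the sampling error $1/t$, factors of $\log(1/\delta)$, and the cap at a constant. With OT, the first row's bound holds for every $k$.*

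The general theorem has limits. Its personalization algorithm is nonuniform, its privacy is computational, and it is accurate for infinitely many security parameters. These are the qualifications that come from negating the standard definition of OT. We do not treat nonconvex losses. For $t/2\le k<t-1$ we treat only indexed mean estimation, and the dimension required in Theorem 4.4 is probably not optimal.

### 1.2 Related Work

JDP was introduced in [KPRU14] and the billboard model in [HHR+14]. Our taxonomy and the indexed mean estimation problem come from [ABSSU24], where a curator is assumed throughout. Protocols that are DP against coalitions were studied in [DKM+06, BNO08], and computational DP in [BNO08, MPRV09]. Two-party statistical DP was separated from the curator model in [MMP+10].

The closest line of work derives cryptography from accurate two-party DP protocols. Computing XOR, or a function containing XOR, implies OT [GKM+16, HMSS19]. Nontrivial accuracy for the inner product of $n$-bit vectors implies key agreement [HMST22], and error $O(n^{1/6})$ implies OT [HMS+25]. The last paper asks for a characterization that goes beyond particular functions. We give one for personalized prediction, with any number of parties and rounds. To our knowledge, no earlier work relates OT to metalearning or to the billboard model.

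Our dichotomy resembles that of Harnik, Naor, Reingold and Rosen [HNRR06]. They show, roughly, that securely computing a function implies OT unless the output for one input can be efficiently computed from the output for another. It also resembles the construction of OT from private information retrieval [DMO00]. Both results need a negligible amount of leakage about the receiver's input, while our protocols may leak a constant amount about every input.

We borrow several techniques. From [HMS+25] we take the route through weak erasure channels [Wul09] and the rounding of approximate agreement to a bit. Lemma 3.3 is a computational form of amplification by shuffling [EFM+19]; a related use of a random position appears in [HMS+25]. Our lower bounds use fingerprinting [BUV14, DSS+15, BSU17] and partition arguments [CK91]. The last row of Table 1 corresponds to the known rate for locally private mean estimation [DR19].

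## 2 Privacy Definitions

In computational statements, $\kappa$ is the security parameter. The quantities $t,d,m,e^\varepsilon,1/\gamma$ are polynomially bounded, efficiently computable functions of $\kappa$. *Efficient* means probabilistic polynomial time, and a *circuit* is a polynomial-size family of randomized circuits. We write $\mathrm{negl}$ for a negligible function. Real numbers are represented with negligible rounding error.

**Definition 2.1 (Closeness).** Random variables $U,U'$ are *statistically $(\varepsilon,\delta)$-close* if every $[0,1]$-valued test $D$ satisfies
$$\mathbb E D(U)\le e^\varepsilon\,\mathbb E D(U')+\delta,$$
and the same with $U$ and $U'$ exchanged. They are *computationally $(\varepsilon,\delta)$-close* if this holds for all circuits $D$, with $\delta+\mathrm{negl}$ in place of $\delta$. For a collection of pairs, the negligible function may depend on the size bound for $D$ but not on the pair.

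An algorithm is $(\varepsilon,\delta)$-DP, in either sense, if replacing one person's dataset gives $(\varepsilon,\delta)$-close outputs.

Protocols have finitely many rounds, independent private coins, and no trusted setup. Everyone follows the protocol; this only strengthens our negative results. The *view* of a coalition consists of its inputs, its coins, and the messages it receives.

**Definition 2.2 (Private protocol).** A protocol is *$(k,\varepsilon,\delta)$-private* if, for every coalition $A$ of size at most $k$ and every $i\notin A$, replacing $S_i$ gives $(\varepsilon,\delta)$-close views for $A$. It is *$(\varepsilon,\delta)$-JDP* if this holds for $k=t-1$.

By OT we mean efficient semi-honest 1-out-of-2 oblivious transfer that is secure against circuits for all large $\kappa$. We use two amplification results.

**Fact 2.3 (Weak erasure channels [Wul09]; see [HMS+25, §3.4]).** Consider an efficient protocol without inputs in which a server outputs a uniform bit $b$ and a client outputs $b'\in\{0,1,\bot\}$. Suppose the event $b'=\bot$ has probability $1/2$ and is independent of $b$. Suppose also that, for all large $\kappa$:

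1. $\Pr[b'\ne b\mid b'\ne\bot]\le 1/100$.
2. Every circuit has advantage at most $1/100$ in distinguishing the server's view given $b'=\bot$ from its view given $b'\neq\bot$.
3. Given $b'=\bot$, every circuit guesses $b$ from the client's view with probability at most $1/2+1/200$.

Then OT exists.

This is the case $\alpha=p=q=1/100$ of the sufficient condition $44(\alpha+p)\le1-q$ in those papers.

**Fact 2.4 (XOR lemma [GNW95]).** Let $(U,b)$ be efficiently samplable, with $b$ a bit. Suppose every circuit that guesses $b$ from $U$ errs with probability at least $\eta$ for all large $\kappa$. Then, for polynomially bounded $r$, every circuit guesses the XOR of the bits of $r$ independent copies with probability at most $\frac12+\frac12(1-2\eta)^r+\mathrm{negl}$.

## 3 JDP Protocols Imply Metalearning or Oblivious Transfer

For $\gamma\in(0,1/2]$, let
$$N(\varepsilon,\gamma)=\lceil C_0\,e^{2\varepsilon}\gamma^{-7}\rceil,$$
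where $C_0$ is a sufficiently large absolute constant.

**Theorem 3.1.** Let $N=N(\varepsilon,\gamma)$ and $\delta\le1/N$. Let $\Pi$ be an efficient, computationally $(\varepsilon,\delta)$-JDP protocol for $t$ people with error $\alpha$ on a prediction problem $\mathcal Q$. If OT does not exist, then there is a metalearner with $N(t-1)$ training tasks such that:

- $\mathcal M_{\rm meta}$ is efficient and computationally $(\varepsilon,\delta)$-DP;
- $\mathcal M_{\rm pers}$ is a circuit;
- the error on $\mathcal Q$ is at most $\alpha+\gamma$ for infinitely many $\kappa$.

All datasets have the same size as in $\Pi$.

The same error is then achieved by a billboard multitask algorithm with $2N(t-1)$ people. It publishes one representation for each half of the people, and each person uses the other half's representation.

### 3.1 Learning from Dummy Runs

We first isolate a two-party statement, which we also use in Section 4.

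**Definition 3.2 (Query protocol).** A *query protocol* consists of an efficient sampler for pairs $(\theta,z)$ and an efficient protocol between a server and a client. The server holds $(\theta,z)$. The client holds $z$ and a *mode*, either real or dummy. In real mode the client outputs a vector $Y$ in the unit ball of $\mathbb R^m$, and we write $\mu=\mathbb E[Y\mid\theta,z]$.

The protocol is *$(\varepsilon,\delta)$-hiding* if, for all $(\theta,z)$, the server's views in the two modes are computationally $(\varepsilon,\delta)$-close.

A single real run may be noticeable, but it is hard to notice at a random position among dummy runs.

**Lemma 3.3 (Hiding one run).** Fix $(\theta,z)$ in an $(\varepsilon,\delta)$-hiding query protocol, and let $q$ be polynomially bounded. Consider the server's views in $q$ independent runs. A circuit has advantage at most
$$\frac{e^\varepsilon}{4\sqrt q}+\delta+\mathrm{negl}$$
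in distinguishing all dummy runs from dummy runs with one uniformly random run made real.

*Proof.* Let $U$ and $U'$ be the server's view in a dummy run and in a real run. Let $U_1,\dots,U_q$ be independent copies of $U$. For a distinguisher $D$, define
$$f_i(v)=\mathbb E[D(U_1,\dots,U_q)\mid U_i=v]-\mathbb E D(U_1,\dots,U_q),$$
where the first term means that $v$ is placed in position $i$. Replacing $D$ by $1-D$ if necessary, the advantage is $\frac1q\sum_i\mathbb E f_i(U')$.

The variables $f_i(U_i)$ are the orthogonal projections of $D-\mathbb ED$ onto mutually orthogonal subspaces. Hence
$$\sum_i\mathbb E f_i(U)^2\le\operatorname{Var}D\le\tfrac14.$$

The positive part $f_i^+$ takes values in $[0,1]$. By sampling dummy runs, a circuit can approximate it on every input to any inverse-polynomial accuracy. The hiding property therefore gives
$$\mathbb E f_i(U')\le\mathbb E f_i^+(U')\le e^\varepsilon\,\mathbb E f_i^+(U)+\delta+\mathrm{negl}.$$

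Since $f_i(U)$ has mean zero, $\mathbb Ef_i^+(U)\le\frac12(\mathbb Ef_i(U)^2)^{1/2}$. By Cauchy–Schwarz, the average of these quantities over $i$ is at most $1/(4\sqrt q)$. ∎

**Lemma 3.4 (Dummy runs suffice).** Let $N=N(\varepsilon,\gamma)$ and $\delta\le1/N$, and consider an $(\varepsilon,\delta)$-hiding query protocol. Draw $(\theta,z)$, and let $V$ be the client's coins and received messages in $N$ independent dummy runs on this pair. If OT does not exist, then there is a circuit $\mathrm{Dec}$ such that, for infinitely many $\kappa$,
$$\mathbb E\,\|\mathrm{Dec}(z,V)-\mu\|_2\le\gamma.$$

*Proof.* Choose an integer $L\ge1$ with $L=O(\sqrt{\log(1/\gamma)})$ and $6Le^{-L^2/4}\le\gamma/4$. Set
$$\eta=\frac{\gamma}{16L^2},\qquad r=\lceil3/\eta\rceil,\qquad M=(200r)^2.$$
Since $r=O(\gamma^{-1}\log(1/\gamma))$, a large enough $C_0$ ensures $N\ge e^{2\varepsilon}(400rM)^2$.

**A candidate erasure channel.** The client flips a fair coin to decide whether to *erase*. With this decision fixed, the parties carry out $r$ independent copies of the following block.

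1. The server draws $(\theta,z)$ and sends $z$.
2. The parties run the query protocol $N$ times. If the client is erasing, all runs are dummy. Otherwise a uniformly random set of $M$ runs is real, and the client averages their outputs to obtain $\mu_C$.
3. The server simulates both sides of $M$ further real runs by itself, and averages their outputs to obtain $\mu_S$.
4. The server sends a uniform $u\in\{\pm1\}^m$ and a uniform $\xi\in[-L,L]$. These define $\beta(v)=\mathbf 1[\langle u,v\rangle\ge\xi]$.

Finally, the server sends a uniform mask bit. It outputs the XOR of the mask and its $r$ bits $\beta(\mu_S)$. The client outputs $\bot$ if it is erasing, and otherwise the XOR of the mask and its $r$ bits $\beta(\mu_C)$. We examine the three conditions of Fact 2.3.

**Condition 1 holds.** For fixed $v,v'$,
$$\Pr[\beta(v)\ne\beta(v')]\le\frac{\mathbb E|\langle u,v-v'\rangle|}{2L}\le\frac{\|v-v'\|_2}{2}.$$
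Each of $\mu_S$ and $\mu_C$ is at expected distance at most $M^{-1/2}$ from $\mu$. Thus each of $\beta(\mu_S)$ and $\beta(\mu_C)$ differs from $\beta(\mu)$ with probability at most $1/(2\sqrt M)$. The outputs disagree with probability at most $r/\sqrt M=1/200$.

**Condition 2 holds.** Pass from the erasing case to the other case in $rM$ steps. Each step makes one more run real, chosen uniformly from the remaining dummy runs of one block. After fixing the rest of the server's view, Lemma 3.3 applies to that step with $q\ge N-M\ge N/4$. The total advantage is at most
$$rM\left(\frac{e^\varepsilon}{2\sqrt N}+\frac1N\right)+\mathrm{negl}\le\frac1{400}+\mathrm{negl}.$$

**Condition 3 must fail.** When erasing, the client's view of a block is $(z,V,u,\xi)$. Suppose every circuit that guesses $\beta(\mu_S)$ from this view errs with probability at least $\eta$ for all large $\kappa$. Since $(1-2\eta)^r\le e^{-6}$, Fact 2.4 would give Condition 3, and OT would exist.

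Hence some circuit $P(z,V,u,\xi)\in\{0,1\}$ errs with probability below $\eta$ for infinitely many $\kappa$. For these $\kappa$,
$$\Pr[P\ne\beta(\mu)]\le\eta+\frac1{2\sqrt M}\le2\eta.\tag{1}$$

**Decoding.** Fix $(\theta,z,V)$, and let $\rho$ be the conditional probability that $P\neq\beta(\mu)$. Define
$$\tilde\mu=2L\,\mathbb E_{u,\xi}[u\,P],\qquad \mu^\circ=2L\,\mathbb E_{u,\xi}[u\,\beta(\mu)].$$
Averaging over $\xi$ shows that $\mu^\circ=\mathbb E_u[u\cdot\mathrm{clip}\langle u,\mu\rangle]$, where clipping is to $[-L,L]$. Without clipping, this expectation equals $\mu$.

For $\|v\|_2\le1$, Hoeffding's inequality gives
$$\mathbb E\big(|\langle u,v\rangle|-L\big)_+^2\le\int_0^\infty4s\,e^{-(L+s)^2/2}\,ds\le4e^{-L^2/2}=:\zeta^2 .$$
So for every unit vector $v$, Cauchy–Schwarz gives $\langle v,\mu^\circ-\mu\rangle\le\zeta$. Also,
$$\langle v,\tilde\mu-\mu^\circ\rangle\le2L\,\mathbb E\big[|\langle u,v\rangle|\,\mathbf 1[P\ne\beta(\mu)]\big]\le2L(L\rho+\zeta).$$
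Therefore $\|\tilde\mu-\mu\|_2\le2L^2\rho+3L\zeta$. Taking expectations and using (1),
$$\mathbb E\|\tilde\mu-\mu\|_2\le4L^2\eta+6Le^{-L^2/4}\le\gamma/2.$$

The circuit $\mathrm{Dec}$ estimates $\tilde\mu$ from $\lceil16L^2m/\gamma^2\rceil$ samples of $(u,\xi)$. This adds at most $\gamma/2$ to the expected error. ∎

The dimension $m$ affects the decoder's running time, but not the number of runs.

### 3.2 The Metalearner

*Proof of Theorem 3.1.* Fix any dataset $S_0$ of the right size. The algorithm $\mathcal M_{\rm meta}$ splits its inputs into $N$ groups of $t-1$ people. For each group it picks a uniform seat $I\in[t]$ and simulates $\Pi$, with $S_0$ in seat $I$ and the group in the other seats. It publishes the list $V$ of the chosen seats and their views.

**Privacy.** Each training set is used in one simulation, and the simulations are independent. In that simulation, the view of seat $I$ is computationally $(\varepsilon,\delta)$-DP. Hence so is $V$.

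**Accuracy.** We define a query protocol. Draw $\theta$ and a test person $(S,x,y)$ from $\mathcal Q$, and let $z=(S,x)$. In each run, the server draws and announces a uniform seat $I$. It draws $t-1$ fresh datasets given $\theta$ and plays all the other seats of $\Pi$. The client plays seat $I$, using $S$ in real mode and $S_0$ in dummy mode. In real mode it outputs $Y=g_I(x)$.

The two modes differ in one person's input, and the server controls the other $t-1$ people. So the query protocol is $(\varepsilon,\delta)$-hiding.

Given $\theta$, the client's view of $N$ dummy runs is independent of the test person and is distributed as the output of $\mathcal M_{\rm meta}$. Let $\mathrm{Dec}$ be the circuit from Lemma 3.4. Define $\mathcal M_{\rm pers}(V,S)$ to be the model
$$g(x)=\operatorname{Proj}_K\big(\mathrm{Dec}((S,x),V)\big).$$

Since $K$ is convex, $\mu$ lies in $K$, and projecting does not increase the distance to $\mu$. Given $(\theta,z)$, a real run is independent of $y$. The Lipschitz property and Jensen's inequality now give, for infinitely many $\kappa$,
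$$\mathbb E\,\ell(g(x),y)\le\mathbb E\,\ell(\mu,y)+\gamma\le\mathbb E\,\ell(g_I(x),y)+\gamma=\alpha+\gamma.\qquad∎$$

## 4 Indexed Mean Estimation

We now vary the coalition size for the estimation problem of [ABSSU24].

**The problem.** There is an unknown $p\in[-1,1]^d$. Person $i$ holds an index $j_i\in[d]$ and one sample $x^{(i)}\in\{\pm1\}^d$ from the product distribution with mean $p$. They output $\hat p_i\in[-1,1]$ and suffer loss $\frac14(\hat p_i-p_{j_i})^2$.

Our upper bounds hold for all $p$ and all indices. Our lower bounds hold when $p$ and the indices are independent and uniform, which is a prediction problem in the sense of Definition 1.1. Under this distribution, a person learning alone does best by outputting $x^{(i)}_{j_i}/3$, with error $1/18$.

Throughout this section, $0<\varepsilon\le1$, $1\le k\le t-1$, and $h=t-k$.

### 4.1 Upper Bounds

These bounds combine standard tools.

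**Proposition 4.1.** Let $\delta\in(0,1/2)$.

1. If $k<t/2$, there is a statistically $(k,\varepsilon,\delta)$-private protocol with error $O\big(\frac1t+\frac{k\log(1/\delta)}{\varepsilon^2t^2}\big)$.
2. If OT exists and $\log(1/\delta)$ is polynomially bounded, an efficient, computationally $(k,\varepsilon,\delta)$-private protocol achieves that error for every $k$.
3. For every $k$, there is a statistically $(k,\varepsilon,\delta)$-private protocol with error $O\big(\frac1t+\frac{d\log(1/\delta)}{\varepsilon^2th}\big)$.

*Proof.* Consider the curator of [ABSSU24], who gives each person their coordinate of the empirical mean plus independent Gaussian noise. Replacing one person's data moves the outputs of $k$ other people by at most $2\sqrt k/t$ in Euclidean norm. Noise variance $O(k\log(1/\delta)/\varepsilon^2t^2)$ therefore suffices. After clipping and rounding, the outputs can be sampled from finitely many coins with total variation error much smaller than $\delta$.

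Any such computation has a protocol in which a coalition's view can be simulated from its inputs and outputs. The simulation is perfect if $k<t/2$ [BGW88], and computational for every $k$ given OT [GMW87]. This proves the first two items.

For the third, each person adds noise of variance $O(d\log(1/\delta)/\varepsilon^2h)$ to every coordinate of their sample. The people sum these vectors by additive secret sharing, and each reads off their own coordinate. A coalition learns only the sum of the other noisy vectors, of which there are at least $h$. This is enough noise for the Gaussian mechanism at sensitivity $2\sqrt d$. See [KLS21] for a discrete implementation. Dividing the sum by $t$ gives the stated error. ∎

### 4.2 Lower Bounds

The proofs of the next three results are in Appendix A. The first records that the metalearning lower bound of [ABSSU24] extends to computational privacy.

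**Proposition 4.2 (Metalearning lower bound).** Suppose a computationally $(\varepsilon,\delta)$-DP metalearner has polynomially many training tasks $T$, a circuit for personalization, and error $\alpha$. Then
$$\tfrac23\big(1-\sqrt{18\alpha}\big)\le T\left(\frac{2\varepsilon}{\sqrt d}+4\delta\right)+\mathrm{negl}.$$

The next result matches the third item of Proposition 4.1 up to the factor $\log(1/\delta)$.

**Theorem 4.3 (Statistical lower bound).** Let $k\ge t/2$ and $\delta\le1/t^2$. Every statistically $(k,\varepsilon,\delta)$-private protocol has error
$$\Omega\left(\min\left\{1,\frac{d}{\varepsilon^2\,t\,(t-k)}\right\}\right).$$

Thus one extra colluder, from $\lceil t/2\rceil-1$ to $\lceil t/2\rceil$, changes a dimension-free rate into the billboard rate. Cryptography weaker than OT does not restore a dimension-free rate.

**Theorem 4.4 (Half of the people force OT).** For every constant $\alpha_0<1/18$ there is a constant $C$ with the following property. Suppose
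$$k\ge t/2,\qquad d\ge C\varepsilon^2t^2h^{14},\qquad\delta\le\frac1{Cth^7}.$$
If an efficient, computationally $(k,\varepsilon,\delta)$-private protocol has error at most $\alpha_0$ for all large $\kappa$, then OT exists.

For JDP we have $h=1$, and the condition is $d\ge C\varepsilon^2t^2$. Up to the factor $\log(1/\delta)$, this is the whole range in which billboards have constant error.

## 5 Separations Are Equivalent to Oblivious Transfer

In this section, *private* means computationally $(1,0)$-private. Definition 2.1 already allows a negligible additive term. As in Theorem 3.1, $\mathcal M_{\rm meta}$ is efficient and $\mathcal M_{\rm pers}$ is a circuit.

**Theorem 5.1.** The following are equivalent.

1. OT exists.
2. There are a prediction problem, an efficient JDP protocol for it with $t$ people and error $\alpha$, and a constant $\gamma>0$ with this property: for every constant $C$, every private metalearner with at most $Ct$ training tasks has error greater than $\alpha+\gamma$ for all large $\kappa$.
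3. Statement 2 holds for indexed mean estimation, with $t^C$ in place of $Ct$.

*Proof.* Statement 3 implies statement 2 because $t\ge2$. Statement 2 implies statement 1 by Theorem 3.1, since $N(1,\min\{\gamma,1/2\})$ is a constant.

Now assume OT exists. Take $d=\kappa$ and $t=2+\lceil\log^3\kappa\rceil$. Apply the second item of Proposition 4.1 with $k=t-1$ and the negligible value $\delta=e^{-\log^2\kappa}$. This gives a JDP protocol with error $\alpha=O(1/\log\kappa)$.

For every constant $C$ we have $t^C=o(\sqrt d)$. By Proposition 4.2, every private metalearner with at most $t^C$ tasks has error at least $1/18-o(1)$. So statement 3 holds with $\gamma=1/20$. ∎

## A Proofs from Section 4

For a set $G$ of people, write $W_G=\sum_{i\in G}(x^{(i)}-p)$, and let $W_{G,j}$ be its $j$-th coordinate.

### A.1 Fingerprinting

The first and third lemmas are standard [DSS+15, BSU17]. We include proofs to fix constants and to cover computational privacy.

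**Lemma A.1.** Let $F$ be a bounded function of the samples of $G$, the indices, and independent coins. Let $J$ be one of the indices. Then $\mathbb E[F\,W_{G,J}]=2\,\mathbb E[F\,p_J]$.

*Proof.* Condition on the indices, the coins, and all coordinates other than $J$. Then $f(p_J)=\mathbb E[F\mid p_J]$ is a polynomial. Differentiating the likelihood gives $\mathbb E[FW_{G,J}\mid p_J]=(1-p_J^2)f'(p_J)$. Integrate by parts over $[-1,1]$. ∎

**Lemma A.2.** Suppose the output $\hat p_a$ of a person $a\in G$ is computed from the data of $G$ and has error $\alpha$. Here $a$ may be chosen at random, independently of the data. Then
$$\mathbb E\big[\hat p_a\,W_{G\setminus\{a\},\,j_a}\big]\ge\tfrac23\big(1-\sqrt{18\alpha}\big).$$

*Proof.* Let $w=p_{j_a}-x^{(a)}_{j_a}/3$. Direct calculation gives $\mathbb E w^2=\mathbb E[p_{j_a}w]=2/9$. By Lemma A.1, the left side equals $3\,\mathbb E[\hat p_aw]$. By Cauchy–Schwarz, this is at least $3\big(\frac29-\sqrt{4\alpha}\sqrt{2/9}\big)$, which is the right side. ∎

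**Lemma A.3.** Fix $p$. Suppose that, for every fixing of the other people's data, $F\in[-R,R]^d$ is $(\varepsilon,\delta)$-DP in person $i$'s data. Then
$$\mathbb E\langle F,x^{(i)}-p\rangle\le2\varepsilon\big(\mathbb E\|F\|_2^2\big)^{1/2}+4Rd\delta.$$
Under computational privacy, the same holds with $\delta+\mathrm{negl}$ in place of $\delta$.

*Proof.* Let $F'$ be computed with person $i$'s data replaced by an independent copy. Set $X=\langle F,x^{(i)}-p\rangle$ and $X'=\langle F',x^{(i)}-p\rangle$. Both lie in $[-2Rd,2Rd]$.

Fix all the data, and apply privacy to the positive and negative parts of this inner product. These are efficient tests. Averaging gives
$$\mathbb EX^+\le e^\varepsilon\,\mathbb EX'^+ +2Rd\delta,\qquad\mathbb EX^-\ge e^{-\varepsilon}\,\mathbb EX'^- -2Rd\delta.$$
Since $F'$ is independent of $x^{(i)}$, we have $\mathbb EX'=0$ and $\mathbb EX'^2\le\mathbb E\|F\|_2^2$. Hence $\mathbb EX\le\sinh(\varepsilon)\,\mathbb E|X'|+4Rd\delta$, and $\sinh\varepsilon\le2\varepsilon$. ∎

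*Proof of Proposition 4.2.* Let $F_j$ be the test person's output when their index is set to $j$. A circuit computes $F\in[-1,1]^d$ from the representation and the test sample. The true test index $J$ is uniform and independent of $F$ and the data. With $G$ the set of training people, Lemmas A.2 and A.3 give
$$\tfrac23\big(1-\sqrt{18\alpha}\big)\le\mathbb E[F_JW_{G,J}]=\frac1d\sum_{i\in G}\mathbb E\langle F,x^{(i)}-p\rangle\le T\left(\frac{2\varepsilon}{\sqrt d}+4\delta\right)+\mathrm{negl}.\qquad∎$$

### A.2 Proof of Theorem 4.3

We may assume that the error $\alpha$ is at most $1/72$. Partition the people uniformly at random into $\lfloor t/h\rfloor\ge2$ groups whose sizes differ by at most one. Each group has at least $h$ members and at most $\min\{2h,\lceil t/2\rceil\}$. The partition is used only in the analysis.

Let $a$ be a uniformly random person, and let $B$ be the set of people outside $a$'s group. Every other person lies in $B$ with the same probability, which is at least $1/2$. By Lemma A.2,
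$$\mathbb E[(\hat p_a-p_{j_a})W_{B,j_a}]=\mathbb E[\hat p_aW_{B,j_a}]\ge\tfrac16.\tag{2}$$

To bound this correlation from above, fix the partition and $a$. Let $\tau$ be the transcript of all messages between different groups. It has two properties.

First, $\tau$ is $(\varepsilon,\delta)$-DP in every person's data. Indeed, for any group $G$, each message in $\tau$ has an endpoint outside $G$. So $\tau$ is determined by the view of the complement of $G$, which has at most $k$ members.

Second, given $(\tau,p)$, the inputs and coins of different groups are independent. They are independent given $p$, and consistency with $\tau$ is a separate condition on each group.

**The transcript says little about each group.** Let $\overline W_G=\mathbb E[W_G\mid\tau,p]$, a vector in $[-4h,4h]^d$. Fix $p$, and let $s^2=\mathbb E\|\overline W_G\|_2^2$. Applying Lemma A.3 to each member of $G$ gives
$$s^2=\mathbb E\langle\overline W_G,W_G\rangle\le2h\,(2\varepsilon s+16hd\delta).$$
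Hence $s^2\le16h^2\varepsilon^2+64h^2d\delta$.

For distinct groups $G$ and $G'$, conditional independence gives $\mathbb E\langle\overline W_G,\overline W_{G'}\rangle=\mathbb E\langle W_G,W_{G'}\rangle=0$. There are at most $t/h$ groups, so $Z=\mathbb E[W_B\mid\tau,p]$ satisfies
$$\mathbb E\|Z\|_2^2\le16th\varepsilon^2+64thd\delta.$$

**The transcript cannot favor the wanted coordinate.** For fixed $p$, the vector $Z$ is a function of $\tau$ with entries in $[-2t,2t]$. Compare the execution with one in which person $a$'s index is resampled. Privacy of $\tau$, together with $e^\varepsilon\le3$ and $h\le t/2$, gives
$$\mathbb EZ_{j_a}^2\le\frac{e^\varepsilon}{d}\,\mathbb E\|Z\|_2^2+4t^2\delta\le\frac{48th\varepsilon^2}{d}+100t^2\delta.$$

**Combining the bounds.** The pair $(\hat p_a,j_a)$ is determined by $\tau$ and the inputs and coins of $a$'s group. By conditional independence, we can replace $W_B$ by $Z$ on the left of (2). Averaging over the partition and $a$, Cauchy–Schwarz gives
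$$\frac1{36}\le4\alpha\left(\frac{48th\varepsilon^2}{d}+100t^2\delta\right).$$
The theorem follows because $\delta\le1/t^2$. ∎

### A.3 Proof of Theorem 4.4

Let $\lambda=1-\sqrt{18\alpha_0}>0$, and suppose that OT does not exist.

Choose a uniform seat $I$ and a uniform set $A\ni I$ of size $h$. Let $B$ be the complement of $A$, and let $J=j_I$. Both $A$ and $B$ have at most $k$ members. Each seat other than $I$ lies in $B$ with probability $k/(t-1)\ge1/2$. By Lemma A.2, for all large $\kappa$,
$$\mathbb E[\hat p_IW_{B,J}]\ge\lambda/3.\tag{3}$$

**A query protocol.** Let $\theta=p$, and let $z$ consist of $I$, $A$, and the data of the people in $A$. In each run, the server draws fresh data for $B$ and plays those seats. The client plays the seats in $A$.

In real mode the client uses the data in $z$ and outputs $\hat p_I$. In dummy mode it replaces the index $J$ by $1$. Only one person's input changes and $|B|=k$, so this query protocol is $(\varepsilon,\delta)$-hiding.

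Let $\Delta=2p_J-W_{A,J}$. This is a function of $(\theta,z)$, and $|\Delta|\le4h$. By Lemma A.1 and (3),
$$\mathbb E[\mu\Delta]=\mathbb E[\hat p_I\Delta]=\mathbb E[\hat p_IW_{B,J}]\ge\lambda/3.$$

**The decoder inherits the correlation.** Set $\gamma=\lambda/(24h)$, so that $N=N(\varepsilon,\gamma)=O_\lambda(h^7)$. For large $C$ we have $\delta\le1/N$, and Lemma 3.4 provides a circuit $\mathrm{Dec}$.

For $j\in[d]$, let $F_j$ be the value of $\mathrm{Dec}(z,V)$ when the index $J$ in $z$ is replaced by $j$, clipped to $[-1,1]$. For infinitely many $\kappa$,
$$\mathbb E[F_J\Delta]\ge\lambda/3-4h\gamma=\lambda/6.$$

**The correlation violates privacy.** Let $B^*$ be the set of $Nk$ people drawn by the server in the dummy runs. The value $F_J$ depends on $p$ only through the samples of $A\cup B^*$. So Lemma A.1 gives $\mathbb E[F_J\Delta]=\mathbb E[F_JW_{B^*,J}]$.

The dummy runs never use $J$. Thus $J$ is uniform and independent of $(F,W_{B^*})$.

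Each person in $B^*$ takes part in one run, and the client sees only the view of $A$ in that run. Since $|A|\le k$, the vector $F$ is computationally $(\varepsilon,\delta)$-DP in that person's data. By Lemma A.3,
$$\frac\lambda6\le\frac1d\sum_{i\in B^*}\mathbb E\langle F,x^{(i)}-p\rangle\le Nt\left(\frac{2\varepsilon}{\sqrt d}+4\delta\right)+\mathrm{negl}.$$

By the assumptions on $d$ and $\delta$, the right side is $O_\lambda(C^{-1/2})+\mathrm{negl}$. For large $C$ this is a contradiction. ∎
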